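\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Move}{\mathsf{Move}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\im}{im}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On model-free rejection of unmatched perturbations in non-triangular
nonlinear systems under a half-space condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One switching state feedback is constructed for uncertain nonlinear systems with
unconstrained inputs. The systems need not be triangular or affine in the
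control, and need not have a relative degree. Of the plant, the feedback knows
only the dimensions and an ordering of the state components. If a pointwise
half-space condition holds in that order, then after a prescribed time the first
component follows a given continuous reference within any prescribed envelope,
for instance a hyperexponential one, despite unmatched perturbations. The whole
state does so outside a set of times of prescribed small density. When
robustness to small offsets in the arguments of the dynamics is required, the
condition is equivalent to the existence of model-based controllers that move
each component while the preceding ones almost stand still. The order cannot be
left unknown: for single-input plants with three or more states, no controller
serves the classes of two different orders. For plants with a homogeneous
polynomial drift of odd degree, a constant input matrix and lower-order
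perturbations of arbitrary size, a subspace test is necessary and sufficient for
the tracking problem. For time-invariant plants, constant accuracy and bounded
uniformly continuous references, all signals are bounded, and the guarantees
survive fast sampling and small measurement errors.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A perturbation is unmatched when it enters an equation that the control does not
reach directly. It then has to be counteracted through other states. A feedback
that does this can be judged on four points:
\begin{itemize}
\item[(i)] \textbf{Rate}: how fast the error decays, and in which components.
\item[(ii)] \textbf{Structure}: on which variables each equation and its
perturbation may depend.
\item[(iii)] \textbf{Prior information}: what the designer has to know about the
plant.
\item[(iv)] \textbf{Sampling}: what remains when the state is measured at
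discrete instants.
\end{itemize}

For a chain of integrators, growing gains reject matched perturbations of
unknown size in prescribed time \cite{song} or with a hyperexponential transient
\cite{wang}. Labbadi and Efimov \cite{le24,le25} carried this approach to
\begin{equation}\label{eq:chain}
\dot x_i=x_{i+1}+d_i,\quad i=1,\dots,n-1,\qquad \dot x_n=u+d_n,
\end{equation}
with bounded $d_i$. Their aim is hyperexponential convergence of the state,
robustly in $d$. Their continuous-time result gives convergence of $x_1$ and
boundedness of $x_2$, while the bounds on the other states grow with the gain.
Two features of that work are the starting point here. The size of the
perturbation need not be known, and accuracy in an early component is paid for
by large values of the later ones. We ask for which nonlinear plants this
exchange is possible, and how little has to be known to carry it out.

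The available answers rest on a normal form. Backstepping \cite{kkk,fk} and its
extensions to singular cases \cite{cp,kp} use triangular equations.
Non-triangular terms have been admitted around a known nominal structure under
growth restrictions \cite{kk,cai}. Funnel control \cite{irs,bir,lt} and
approximation-free prescribed performance control \cite{br} need no model, but
assume a relative degree or a pure-feedback form. Such assumptions are also made
in the recent papers \cite{sb,mes,wtp}. The question of which structural
assumptions are sufficient or necessary is a founding one for
non-identifier-based adaptive control \cite{survey}. It was answered by
M{\aa}rtensson for the stabilization of linear plants \cite{mar}, and taken up
for nonlinear ones in \cite{pomet}. In open loop and with an exact model, the
saturation method of Jurdjevic and Kupka \cite{jk} and of Agrachev and Sarychev
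\cite{as} reaches far beyond triangular systems by means of large, short
excursions.

This paper considers an arbitrary continuous uncertain system whose state is
split into ordered blocks $x_1,\dots,x_n$. Every equation may depend on all
states and on the input. The only structural hypothesis is the half-space
condition (H) of Definition~\ref{def:H}. It says that, for each $j$, suitable
values of the later variables drive $(t,x_1,\dots,x_j)$ across any hyperplane
whose equation involves $x_j$, whatever the perturbation does. The results are
as follows.
\begin{itemize}
\item One controller serves all plants satisfying (H) in a given order
(Theorem~\ref{thm:main}). It keeps the tracking error of $x_1$ in any prescribed
envelope after a prescribed time. It does the same for the whole state outside a
set of times of prescribed small density. For \eqref{eq:chain} this gives
hyperexponential decay of all states outside such a set, and the set cannot be
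removed.
\item Under small offsets in the arguments of the dynamics, (H) is necessary and
sufficient for steering each block while the preceding ones almost stand still
(Theorem~\ref{thm:iff}). Whenever this can be done robustly with a model, it can
therefore be done without one.
\item The order is indispensable information. Even a choice between two orders
cannot be left to the controller (Theorem~\ref{thm:order}).
\item For homogeneous polynomial drifts of odd degree with lower-order
perturbations, a finite subspace algorithm decides the tracking problem
(Corollary~\ref{cor:poly}).
\item For time-invariant plants and constant accuracy, the same law works on
slightly noisy samples if the sampling period is small enough
(Theorem~\ref{thm:sampled}).
\end{itemize}

The construction borrows several ideas. Searching through a dense set of
candidates is in the spirit of \cite{mar,md}. Aiming along the gradient of a
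distance is the extremal aiming of differential games \cite{ks}. A nested
switching logic appears in \cite{lt}, and treating later states as controls
comes from backstepping and saturation. The difficulty specific to our setting
is that a failed trial may be arbitrarily fast and moves the point at which the
next trial is made. It has to be shown that the search nevertheless ends before
the error budget is spent.

\section*{Notation}
\begin{itemize}
\item $\R^+=[0,\infty)$. The Euclidean norm and inner product are $\|\cdot\|$
and $\langle\cdot,\cdot\rangle$, and $\meas$ is Lebesgue measure.
\item The state is $x=(x_1,\dots,x_n)\in\R^N$, with blocks $x_j\in\R^{n_j}$,
$n_j\ge1$. We put $x_0=t$ and $x_{n+1}=u\in\R^m$.
\item $X=(x_0,\dots,x_{n+1})$ is the extended state. We write $X=(\xi_j,z_j)$,
where $\xi_j=(x_0,\dots,x_j)$ and $z_j=(x_{j+1},\dots,x_{n+1})$.
\end{itemize}

\section{Preliminaries}

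\subsection{Plants and controllers}

A \emph{plant} is a system
\begin{equation}\label{eq:plant}
\dot x_i=f_i(t,x,u,w(t)),\qquad i=1,\dots,n,
\end{equation}
where $w$ is measurable with values in a compact metric space $W$, and
$f=(f_1,\dots,f_n)$ is continuous on $\R\times\R^N\times\R^m\times W$. A
perturbation with $\|d\|\le\Delta(t,x,u)$, for a continuous $\Delta$, is included
by writing $d=\Delta w$. Uniqueness of solutions is not assumed. The velocity of
$\xi_j$ is denoted by
\[
F_j(\xi_j,z_j,w)=(1,f_1,\dots,f_j).
\]

A \emph{controller} is a map that assigns an input value $u(t)$ to each
continuous history $x|_{[t_0,t]}$. A closed-loop \emph{solution} is a pair
$(x,w)$ on an interval starting at $t_0$ such that $x$ is locally absolutely
continuous, the resulting $u$ is right-continuous and bounded on compact
subintervals, and \eqref{eq:plant} holds almost everywhere. A solution is
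\emph{maximal} if it has no proper extension. The controller is \emph{well
posed} for the plant if every solution on a compact interval $[t_0,t_1]$,
$t_1\ge t_0$, has for every $\bar w\in W$ a proper extension with $w=\bar w$
after $t_1$. Continuous static and dynamic feedbacks and sampled-data feedbacks
are well posed.

\subsection{The half-space condition and steering in order}

\begin{definition}\label{def:H}
The plant satisfies \emph{condition} (H) if, for every $j\in\{1,\dots,n\}$, every
value of $\xi_j$ and every $p=(p_0,\dots,p_j)$ with $p_j\ne0$, there is a value
of $z_j$ such that
\begin{equation}\label{eq:H}
\max_{w\in W}\,\langle p,F_j(\xi_j,z_j,w)\rangle<0 .
\end{equation}
\end{definition}

The condition is pointwise. It imposes no growth bound, and no regularity on the
way the good value $z_j$ depends on $(\xi_j,p)$. For $n=1$ it is a relative of
the high-gain property of \cite{bir}. Since $p_0$ is free, (H) is preserved when
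a bounded perturbation is added to $f$.

\begin{definition}\label{def:steer}
The plant is \emph{steerable in order} if, for every $j\in\{1,\dots,n\}$, every
initial time and state, every $v_j\in\R^{n_j}$ and every $\eta\in(0,1]$, there is
a well-posed controller with the following property. Each maximal solution has a
time $t_1$ at which $\|x_j(t_1)-v_j\|\le\eta$, and on $[t_0,t_1]$
\begin{equation}\label{eq:steer}
\|\xi_{j-1}(t)-\xi_{j-1}(t_0)\|\le\eta,\qquad
\|x_j(t)-v_j\|\le\|x_j(t_0)-v_j\|+\eta .
\end{equation}
\end{definition}

This controller may depend on $f$. Time is a component of $\xi_{j-1}$, so
$t_1-t_0\le\eta$. The definition expresses what a recursive design asks of a
virtual control: $x_j$ can be set to any value before the preceding blocks have
reacted.

For $\delta>0$, the \emph{$\delta$-perturbation} $f^\delta$ is the plant
\[
\dot x=f\big((t,x)+e,u,w\big),\qquad \|e\|\le\delta,
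\]
whose perturbation input is $(w,e)$. Inflating the arguments in this way is a
standard robustness test \cite{gst}.

\subsection{Auxiliary properties}

For each $j$, fix once and for all a sequence $\zeta^j_1,\zeta^j_2,\dots$ that is
dense in the space of $z_j$.

\begin{lem}\label{lem:cover}
Let (H) hold, and let $Q$ be a compact set of pairs $(\xi_j,p)$ with $p_j\ne0$.
There are an integer $\ell$ and $\rho\in(0,1/2)$ such that every $(\xi,p)\in Q$
has an index $i\le\ell$ with
\[
\langle p',F_j(\xi',z,w)\rangle<0
\quad\text{whenever}\quad
\|\xi'-\xi\|,\ \|p'-p\|,\ \|z-\zeta^j_i\|\le\rho,\quad w\in W .
\]
\end{lem}

\begin{proof}
The left side of \eqref{eq:H} is continuous. By density, each $(\xi,p)\in Q$ has
an index $i$ and a radius $\rho'\in(0,1/2)$ for which the inequality holds with
$2\rho'$ in place of $\rho$. Finitely many of the open $\rho'$-neighbourhoods
cover $Q$. Take the largest of their indices and the smallest of their radii.
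\end{proof}

The second lemma is needed only for the negative results.

\begin{lem}\label{lem:adv}
Consider a well-posed controller and a solution on $[t_0,t_1]$.
\begin{itemize}
\item[(a)] For every $\bar w\in W$, the solution has a maximal extension with
$w=\bar w$ almost everywhere after $t_1$.
\item[(b)] Let $D\subset\R\times\R^N$ be closed and $O\subset\R^N$ open. Suppose
that for all $(t,x)\in D$ and all $u$ there is $\bar w$ with
$f(t,x,u,\bar w)\in O$. Then the solution has a maximal extension with
$\dot x(t)\in O$ for almost all $t>t_1$ such that $(t,x(t))\in D$.
\end{itemize}
\end{lem}

\begin{proof}
By Zorn's lemma, the extensions having the stated property contain a maximal
element. Its domain is not a compact interval $[t_0,\tau]$. In (a) this is well
posedness. In (b), if $(\tau,x(\tau))\in D$, continue with a value $\bar w$
suited to $(\tau,x(\tau),u(\tau))$. Since $u$ is right-continuous, $\dot x$ stays
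in $O$ for a short time. If $(\tau,x(\tau))\notin D$, any short continuation
stays outside $D$.

The domain is therefore $[t_0,\tau)$. A proper extension as a solution,
restricted to $[t_0,\tau]$, would still have the stated property. Hence there is
none.
\end{proof}

\section{Problem statement}

The design data are a continuous reference $r=(r_1,\dots,r_n):\R^+\to\R^N$, a
continuous nonincreasing envelope $\eps:\R^+\to(0,1]$, and a time $T>0$. The
reference need not be a trajectory of the plant.

\begin{problem}\label{prob}
Find a well-posed controller such that every maximal solution starting at
$t_0=0$ is defined on $\R^+$ and satisfies
\begin{align}
&\|x_1(t)-r_1(t)\|\le\|x_1(0)-r_1(0)\|+\eps(t), && t\ge0,\tag{P1}\\
&\|x_1(t)-r_1(t)\|\le\eps(t), && t\ge T,\tag{P2}\\
&\meas\{s\in[t,t+1]:\ \|x(s)-r(s)\|>\eps(s)\}\le\eps(t), && t\ge0.\tag{P3}
\end{align}
\end{problem}

\begin{rem}\label{rem:sharp}
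The exceptional set in (P3) is forced by unmatched perturbations. Take
\eqref{eq:chain} with $n\ge2$, $d_1\equiv1$, $r=0$ and $\eps(t)\to0$. By (P2),
$\int_t^{t+1}x_2\,ds\to-1$, so $x_2$ cannot tend to zero. If (P3) holds as well,
the same limit shows that $x_2$ is unbounded. Bounded signals can thus be asked
for in general only when $\eps$ stays away from zero. \hfill$\triangle$
\end{rem}

\section{Control in continuous time}\label{sec:control}

The input is piecewise constant. It is kept constant during \emph{holds}. Each
hold has an \emph{indicator} $I$, a continuous function of $X$ that is below
$1/2$ when the hold starts. The controller ends the hold when $I$ first reaches
$1/2$.

With sampling in mind, we analyse a looser rule: a hold may end at any time at
which $I\ge1/2$, and must end when $I$ reaches $1$. A \emph{run} is any evolution
under this rule, with any measurable $w$ and any choice of Carath\'eodory
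solutions.

\paragraph{The recursive procedure}
For a target $v=(v_j,\dots,v_{n+1})$ and a tolerance $\eta\in(0,1]$, we define a
procedure $\Move_j(v,\eta)$. The procedure $\Move_{n+1}(v,\eta)$ sets
$u=v_{n+1}$ and takes no time. For $j\le n$, the steps are:
\begin{enumerate}
\item Record the current values $\xi^0$ of $\xi_{j-1}$ and $a$ of $\|x_j-v_j\|$.
Put
\begin{equation}\label{eq:V}
K=\frac{2(a+1)}{\eta},\qquad \eta_k=\frac{2^{-k}\eta}{4K},\qquad
V(\xi_j)=\sqrt{K^2\|\xi_{j-1}-\xi^0\|^2+\|x_j-v_j\|^2}.
\end{equation}
\item For $k=1,2,\dots$, go to step 3 if $\|x_j-v_j\|\le\eta/2$, and otherwise
perform \emph{trial} $k$. In this trial, let $i$ be the $k$th term of the
sequence
\[
1;\quad 1,2;\quad 1,2,3;\quad\dots
\]
Call $\Move_{j+1}(\zeta^j_i,\eta_k)$. Then, with $V_k$ the value of $V$ at the
end of that call, hold with the indicator
\begin{equation}\label{eq:I}
I=\max\Big\{\frac{V-V_k}{K\eta_k},\ \|z_j-\zeta^j_i\|\Big\}.
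\end{equation}
\item Call $\Move_{j+1}\big((v_{j+1},\dots,v_{n+1}),\eta/4\big)$ and stop.
\end{enumerate}
A trial thus brings the later variables to a test value, and keeps that value
until they drift away or $V$ rises slightly. The trials belonging to the group
$1,2,\dots,q$ of the sequence form \emph{round} $q$.

\paragraph{The supervisor}
Let $\mu(t)$ be the largest number $\mu\le\eps(t+2)/16$ such that
$\|r(s)-r(t)\|\le\eps(t+2)/16$ for all $s\in[t,t+\mu]$. Start with $t_0=0$ and
$u=0$. For $k=0,1,\dots$, call at time $t_k$
\begin{equation}\label{eq:sup}
\Move_1\big((r(t_k),0),\sigma_k\big),\qquad
\sigma_0=\min\{\mu(0),T\},\quad
\sigma_k=\mu(t_k)\min\{1,t_k-s_{k-1}\}.
\end{equation}
Here $s_k$ denotes the time at which the $k$th call ends. From $s_k$ on, hold
$u=0$ with the indicator
\begin{equation}\label{eq:Isup}
I=2\|x-r(t)\|/\eps(t+1).
\end{equation}
The end of this hold is $t_{k+1}\le\infty$. Neither $f$ nor $W$ occurs in
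\eqref{eq:V}--\eqref{eq:Isup}.

\begin{thm}\label{thm:main}
The controller \eqref{eq:V}--\eqref{eq:Isup} solves Problem~\ref{prob} for every
plant satisfying (H). More precisely, every run is defined on $\R^+$, has
finitely many switches on bounded intervals, and satisfies (P1)--(P3).

Suppose in addition that $f$ does not depend on $t$, $\eps$ is constant, and $r$
is bounded and uniformly continuous. Then $x$, $u$ and the number of switches per
unit time are bounded, and the tolerances of all calls are bounded away from
zero. These bounds are uniform over all runs with $x(0)$ in a bounded set.
\end{thm}

The theorem follows from a property of the recursive procedure, which is the main
step of the paper.

\begin{prop}\label{prop:move}
Let (H) hold, $1\le j\le n+1$ and $R\ge1$. There is $M$ with the following
property. Let $\Move_j(v,\eta)$ be called at a time $t_0$ at which $\|X\|\le R$,
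with $\|v\|\le R$ and $1/R\le\eta\le1$. Then, in every run:
\begin{itemize}
\item[(a)] the call ends after at most $M$ holds, $\|X\|\le M$ throughout, and
all nested calls have tolerances at least $1/M$;
\item[(b)] the inequalities \eqref{eq:steer} hold throughout the call;
\item[(c)] at the end, $\|z_{j-1}-v\|\le\eta$ and $u=v_{n+1}$.
\end{itemize}
\end{prop}

\begin{proof}
The case $j=n+1$ is immediate. Let $j\le n$, and assume the statement for $j+1$
and all $R$. In particular, each inner call ends and has properties (b) and (c).

\emph{Confinement.} Since $K\ge2$, the function $V$ is $K$-Lipschitz. The inner
call of trial $k$ keeps $\xi_j$ within $\eta_k$ of its starting value, so it
raises $V$ by at most $K\eta_k$. It leaves $I\le\eta_k<1/2$. During the hold
$I\le1$, so $V$ rises by at most another $K\eta_k$. Initially $V=a$. Throughout
step 2, therefore,
\begin{equation}\label{eq:conf}
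V\le a+\sum_{k\ge1}2K\eta_k=a+\frac\eta2,\qquad
\|\xi_{j-1}-\xi^0\|\le\frac VK\le\frac\eta2 .
\end{equation}
In particular, step 2 occupies at most $\eta/2$ units of time. During a hold we
also have $\|z_j-\zeta^j_i\|\le1$, so $X$, time included, stays in a compact
set. Hence there is no escape during a hold, and every hold ends.

\emph{Constants depending only on $R$.} We have $a\le2R$, $V\le3R$, $K\le6R^2$
and $\|\xi_j\|\le5R$. Write $V(\xi)=\|\Lambda(\xi-c)\|$, where $c=(\xi^0,v_j)$
and $\Lambda$ multiplies the components of $\xi_{j-1}$ by $K$. Then
$\nabla V=\Lambda^2(\xi-c)/V$ wherever $V>0$.

Let $\xi^*$ be the value of $\xi_j$ at the start of a trial. There
$\|x_j-v_j\|>\eta/2\ge1/(2R)$. Since the last block of $\nabla V$ is
$(x_j-v_j)/V$, the pair $(\xi^*,\nabla V(\xi^*))$ belongs to
\[
Q=\big\{(\xi,p):\ \|\xi\|\le5R,\ \|p\|\le6R^2,\ \|p_j\|\ge1/(6R^2)\big\}.
\]
Take $\ell$ and $\rho$ from Lemma~\ref{lem:cover}, and put
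$\rho_1=\rho/(144R^5)$. If $\|\xi-\xi^*\|\le\rho_1$, then $V(\xi)>0$. The
inequality $\big\|y/\|y\|-y'/\|y'\|\big\|\le2\|y-y'\|/\|y\|$ then gives
\begin{equation}\label{eq:grad}
\|\nabla V(\xi)-\nabla V(\xi^*)\|\le\frac{2K^2\rho_1}{V(\xi^*)}\le\rho .
\end{equation}
Let $L$ be the maximum of $\|(1,f)\|$ over $w\in W$, $\|\xi_j\|\le5R$ and
$\|z_j-\zeta^j_i\|\le1$, $i\le\ell$. Put $\theta=\rho_1/(2L)$, and choose
$q_0\ge\ell$ with $2^{-q_0}\le\rho_1$.

\emph{Every completed round $q\ge q_0$ lasts longer than $\theta$.} Suppose that
one lasts at most $\theta$. Let $\xi^*$ be the value of $\xi_j$ at its start, and
consider only its first $\ell$ trials. Their numbers $k$ are at least $q_0$, so
their inner calls move $\xi_j$ by at most $\sum_{k\ge q_0}\eta_k\le\rho_1/2$ in
total. In their holds the speed of $X$ is at most $L$, so the holds move $\xi_j$
by at most $L\theta=\rho_1/2$. Thus $\|\xi_j-\xi^*\|\le\rho_1$ during all of these
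trials.

Let $i\le\ell$ be the index that Lemma~\ref{lem:cover} gives for
$(\xi^*,\nabla V(\xi^*))$. During the hold of the $i$th trial of the round,
\[
\|z_j-\zeta^j_i\|\le\eta_k+L\theta\le\rho_1\le\rho<1/2 .
\]
By \eqref{eq:grad} and Lemma~\ref{lem:cover},
$\dot V=\langle\nabla V,F_j\rangle<0$ almost everywhere in that hold. Both terms
in \eqref{eq:I} therefore stay below $1/2$, and the hold cannot have ended. This
contradiction proves the claim. No estimate was needed on the speed in the
remaining $q-\ell$ trials.

\emph{Conclusion.} By \eqref{eq:conf} and the claim, at most $q_0+1/\theta$
rounds are completed. So step 2 ends after at most $k^*$ trials, where $k^*$
depends only on $R$ and the plant. Each inner call starts with $\|\xi_j\|\le5R$,
and with $z_j$ equal to its initial value or within $1$ of one of
$\zeta^j_1,\dots,\zeta^j_{k^*}$. Its target is one of these points or a part of
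$v$. Its tolerance is at least $2^{-k^*}/(24R^3)$. The induction hypothesis, with
one larger value of $R$, now gives (a).

Step 3 moves $\xi_j$ by at most $\eta/4$, so (b) follows from \eqref{eq:conf}. At
the end $\|x_j-v_j\|\le3\eta/4$, $z_j$ is within $\eta/4$ of its target, and
$u=v_{n+1}$. This is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:move}, each call \eqref{eq:sup} ends after finitely many
switches, and $s_k-t_k\le\sigma_k\le\mu(t_k)\le1$. By (c) and the definition of
$\mu$,
\[
\|x(s_k)-r(s_k)\|\le\eps(t_k+2)/8\le\eps(s_k+1)/8 .
\]
The indicator \eqref{eq:Isup} therefore starts at a value of at most $1/4$.
During the hold,
\begin{equation}\label{eq:wait}
\|x(t)-r(t)\|\le\eps(t+1)/2,\qquad u(t)=0 .
\end{equation}
On a bounded time interval, \eqref{eq:wait} bounds $\dot x$. There the indicator
has a modulus of continuity independent of $k$, so it needs a time bounded away
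from zero to rise from $1/4$ to $1/2$. Hence the times $t_k$ do not accumulate,
and the run is defined on $\R^+$.

For $t\in[t_k,s_k]$, property (b) gives
\begin{equation}\label{eq:during}
\|x_1(t)-r_1(t)\|\le\|x_1(t_k)-r_1(t_k)\|+\eps(t_k+2)/8 .
\end{equation}
For $k\ge1$ the right side is at most $5\eps(t)/8$, by \eqref{eq:wait} and
$t\le t_k+1$. Together with \eqref{eq:wait} and $s_0\le T$, this proves (P1) and
(P2).

By \eqref{eq:wait}, the set in (P3) is covered by the intervals $[t_k,s_k]$ that
meet $[t,t+1]$. For these intervals $\mu(t_k)\le\eps(t)/16$. For all of them but
the first, the preceding hold $[s_{k-1},t_k]$ lies in $[t,t+1]$. By
\eqref{eq:sup}, their total length is at most $\eps(t)/8$. This proves (P3).

Under the additional assumptions, $\mu$ and the lengths of the supervisor's holds
are bounded away from zero on all of $\R^+$, and so are the $\sigma_k$. The states
$x(t_k)$ and the targets are bounded. Since neither $f$ nor the procedure depends
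on the origin of time, Proposition~\ref{prop:move} applies to all calls with one
value of $R$. This gives the uniform bounds.
\end{proof}

\begin{rem}
Condition (H) is preserved when integrators are placed in front of the input, so
the plant input can be given any finite number of continuous derivatives. It is
also preserved by the change of time $t=T_f(1-\E^{-\tau})$. Applying
Theorem~\ref{thm:main} in the time $\tau$ with $\eps(\tau)\to0$ gives
$x_1-r_1\to0$ as $t\uparrow T_f$. \hfill$\triangle$
\end{rem}

\section{Necessity of the assumptions}

\subsection{The half-space condition}

\begin{thm}\label{thm:iff}
For any plant \eqref{eq:plant}, the following are equivalent.
\begin{itemize}
\item[(a)] For some $\delta>0$, the plant $f^\delta$ is steerable in order by
controllers that may depend on $f$.
\item[(b)] For some $\delta>0$, the plant $f^\delta$ satisfies (H).
\item[(c)] For some $\delta>0$, the plant $f^\delta$ is steered in order by the
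model-free procedures $\Move_j((v_j,0,\dots,0),\eta)$, followed by a constant
input.
\end{itemize}
When they hold, the controller of Section~\ref{sec:control} solves
Problem~\ref{prob} for $f$.
\end{thm}

\begin{proof}
Proposition~\ref{prop:move} shows that (b) implies (c), and (c) clearly implies
(a). The last assertion follows from Theorem~\ref{thm:main}, since (H) for
$f^\delta$ implies (H) for $f$.

Assume that $f^{2\delta}$ is steerable in order, and suppose that $f^\delta$
violates (H) at some $j$, $\xi_j=\xi^*$ and $p$. We may take $\|p_j\|=1$. Put
\[
D=\{(t,x):\|\xi_j-\xi^*\|\le\delta\},\qquad
O=\Big\{y\in\R^N:\ p_0+\sum_{i=1}^j\langle p_i,y_i\rangle>-1\Big\}.
\]
Take $(t,x)\in D$ and any $u$, and write $X=(\xi_j,z_j)$. Since \eqref{eq:H}
fails, some $(w,e)$ with $\|e\|\le\delta$ gives $f^\delta$ a velocity in $O$ at
the point $(\xi^*,z_j)$. Adding $(\xi^*-\xi_j,0)$ to $e$ gives $f^{2\delta}$ the
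same velocity at $X$. So Lemma~\ref{lem:adv}(b) applies to $f^{2\delta}$.

Start with $\xi_j=\xi^*$, and take $v_j=x_j(t_0)-\delta p_j/4$ and
$\eta\le\min\{1,\delta/4\}$. Use the controller of Definition~\ref{def:steer} and
the maximal solution given by the lemma. By \eqref{eq:steer},
$\|\xi_j-\xi^*\|\le\delta/2+2\eta\le\delta$ on $[t_0,t_1]$. Hence
\[
-\eta\le-(t_1-t_0)\le\langle p,\xi_j(t_1)-\xi^*\rangle
\le-\delta/4+\eta+\|p\|\eta .
\]
This is false for small $\eta$. Thus (a) implies (b).
\end{proof}

\begin{rem}
The offset in (a) cannot be omitted. The plant $\dot x_1=u_1$, $\dot x_2=u_2$,
$\dot x_3=x_1u_2$ is steerable in order, with $x_3$ moved by small fast loops. It
violates \eqref{eq:H} for $j=3$ and $p=(0,0,-x_1,1)$.

Note also that Theorem~\ref{thm:iff} concerns steering in order. Condition (H) in
a given order is not necessary for Problem~\ref{prob} alone, as relabelling the
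last two states of a triple integrator shows. An exact criterion for that problem
in a polynomial class is given in Corollary~\ref{cor:poly}. \hfill$\triangle$
\end{rem}

\subsection{Knowledge of the order}

The controller searches through infinitely many test values. One might expect
that it could also search through the finitely many orders of the coordinates.
No controller can do this.

\begin{thm}\label{thm:order}
Let $m=1$ and $n\ge3$, with scalar blocks, and let $r=0$ and $\eps\equiv1$. Fix
two different orders of the coordinates, both beginning with $x_1$. No controller
solves Problem~\ref{prob} for all smooth time-invariant plants that satisfy (H)
in at least one of the two orders.
\end{thm}

\begin{proof}
Let $\pi(i)$ and $\pi'(i)$ be the positions of $x_i$ in the two orders. There are
$a,b\ne1$ with $\pi(a)<\pi(b)$ and $\pi'(b)<\pi'(a)$. Let $\chi$ be smooth, zero
on $(-\infty,0]$ and positive on $(0,\infty)$. With $W=[-1,1]^n$, define the
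plant $\Sigma(R,L)$ by
\[
\dot x_i=\gamma_i\,u^{2\pi(i)-1}+Lw_i,\qquad
\gamma_i=\begin{cases}\chi(x_b^2-R^2),& i\in\{1,a\},\\ 1,&\text{otherwise.}\end{cases}
\]
It satisfies (H) in the order $\pi$. Indeed, at the level of $x_1$ or $x_a$ the
coordinate $x_b$ is a later variable, and we choose $|x_b|>R$. At every level,
the left side of \eqref{eq:H} is then a polynomial in $u$ of odd degree. Define
$\Sigma'(R,L)$ in the same way, using $\pi'$ and exchanging $a$ and $b$.

Suppose that one controller serves both classes. We construct times
$0=t_0<t_1<\dots\le1$ and a path $x$ with $x(0)=0$ and $x_1(t)=t$. On each
$[0,t_k]$ the path is Lipschitz, and the input it produces is bounded and
right-continuous. For even $k$ we require $|x_a(t_k)|=k$ and $|x_b(t_k)|\le k$.
For odd $k$ we require the same with $a$ and $b$ exchanged.

Let $k$ be even. The input depends only on the path, not on the plant that
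generated it. So, for a large enough $L\ge1$ and a suitable $w$, the path on
$[0,t_k]$ is a closed-loop solution of $\Sigma(k+1,L)$. By
Lemma~\ref{lem:adv}(a), extend it to a maximal solution with
$w=(1/L,0,\dots,0)$. This solution is global, and $|x_1|\le1$ by (P1). As long as
$|x_b|\le k+1$, we have $\dot x_1=1$ and $\dot x_a=0$. Hence $|x_b|$ reaches
$k+1$ at a first time $t_{k+1}\le1$, and
\begin{equation}\label{eq:escape}
\|x(t)\|\ge k\qquad\text{on }[t_k,t_{k+1}] .
\end{equation}
This completes the step. For odd $k$, use $\Sigma'(k+1,L)$.

The path is now defined on $[0,t^*)$, where $t^*=\lim t_k\le1$. By
\eqref{eq:escape}, $\|x(t)\|<k$ implies $t<t_k$, and on $[0,t_k]$ both $u$ and
$\dot x$ are essentially bounded. So there is a smooth positive function $\Delta$
with $|\dot x_i-u^{2\pi(i)-1}|\le\Delta(x(t))$ for all $i$ and almost all
$t<t^*$. The path is thus a closed-loop solution of
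\[
\dot x_i=u^{2\pi(i)-1}+\Delta(x)w_i,\qquad i=1,\dots,n .
\]
This plant satisfies (H) in the order $\pi$, but the solution escapes to infinity
at $t^*$. This is a contradiction.
\end{proof}

In particular, no single controller solves Problem~\ref{prob} for all the plants
for which it is solvable individually.

\section{Special cases}

\subsection{Perturbed chains}

Let the blocks and the input be scalar. Suppose that for every $j$, every $\xi_j$
and each choice of sign there is a sequence $z^k$ such that
\begin{equation}\label{eq:dom}
m_k:=\min_w\big(\pm f_j(\xi_j,z^k,w)\big)\to\infty,\qquad
\max_w|f_i(\xi_j,z^k,w)|=o(m_k),\quad 1\le i<j .
\end{equation}
With the sign opposite to that of $p_j$, the left side of \eqref{eq:H} is at most
$-|p_j|m_k+o(m_k)$. So (H) holds.

For a triangular plant, in which $f_i$ depends only on $(\xi_{i+1},w)$, the
second requirement in \eqref{eq:dom} is automatic. This covers pure-feedback
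systems with unknown control directions, dead zones or odd powers in the links.
For the chain of \cite{le25} we obtain the following.

\begin{cor}\label{cor:chain}
Consider \eqref{eq:chain} with $|d_i|\le\Delta_i(t,x,u)$, where the $\Delta_i$ are
unknown continuous functions such that, for $1\le i\le j\le n$ and all $\xi_j$,
\[
\Delta_i(t,x_1,\dots,x_j,s,0,\dots,0)=o(|s|)\qquad\text{as }|s|\to\infty .
\]
This holds in particular for bounded $d$. A controller depending only on $n$ and
$T$ ensures that $|x_1(t)|\le\E^{-t^2}$ for all $t\ge T$, and that
$\|x(t)\|\le\E^{-t^2}$ outside a set $E$ with
\[
\meas\big(E\cap[t,\infty)\big)\le2\E^{-t^2},\qquad t\ge0 .
\]
\end{cor}

\begin{proof}
Condition \eqref{eq:dom} holds with $z^k=(\pm k,0,\dots,0)$. Apply
Theorem~\ref{thm:main} with $r=0$ and $\eps(t)=\E^{-t^2}$, and sum (P3) using
$\sum_{k\ge0}\E^{-(t+k)^2}\le2\E^{-t^2}$.
\end{proof}

\subsection{Polynomial plants}

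Let $P:\R^N\to\R^N$ be a homogeneous polynomial map of degree $\kappa\ge1$, and
consider
\begin{equation}\label{eq:poly}
\dot x=P(x)+Bu+c\,(1+\|x\|)^{\kappa-1}w,\qquad\|w\|\le1 .
\end{equation}
The last term accounts for bounded perturbations and for arbitrary terms of lower
degree, in all equations. Only the block $x_1$ is given in advance.

Starting from $Z_0=\{0\}$, let $S_{l+1}$ be the largest subspace contained in the
convex cone generated by $\im B\cup Z_l\cup P(Z_l)$, and put
\[
Z_{l+1}=S_{l+1}\cap\{x_1=0\}.
\]
The subspaces $Z_l$ increase. Let $q$ be the first index with $Z_{q+1}=Z_q$, and
set $S^*=S_{q+1}$. Without the intersection, this is the saturation of
\cite{jk,as}. For $\kappa=1$ it is the algorithm for the strongly reachable
subspace of linear geometric control \cite{tsh}.

\begin{cor}\label{cor:poly}
If $S^*=\R^N$, then for all design data Problem~\ref{prob} for \eqref{eq:poly} is
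solved, for every $c\ge0$, by a controller that uses no information on $(P,B,c)$
other than the dimensions and the subspaces $Z_l$. If $\kappa$ is odd and
$S^*\ne\R^N$, there are $c$, a constant $r$ and a constant $\eps$ for which no
controller solves the problem.
\end{cor}

\begin{proof}
Let $S^*=\R^N$, so that $Z_q=\{x_1=0\}$. Choose orthonormal coordinates in this
subspace, and form $n=q+1$ blocks such that
$Z_l=\{x_1=0,\dots,x_{n-l}=0\}$. Take $j=n-l$ and $p$ with $p_j\ne0$.

The linear form $\lambda(x)=\sum_{i=1}^j\langle p_i,x_i\rangle$ vanishes on $Z_l$.
It does not vanish on $S_{l+1}$, which contains $Z_{l+1}$ if $l<q$ and equals
$\R^N$ if $l=q$. Hence $\lambda$ is negative at some generator of the cone. If
$\lambda(Bu)<0$ for some $u$, a large multiple of $u$ gives \eqref{eq:H}.
Otherwise $\lambda(P(\zeta))<0$ for some $\zeta\in Z_l$. Replacing $x$ by
$x+s\zeta$ leaves $\xi_j$ unchanged, and makes the left side of \eqref{eq:H}
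equal to $s^\kappa\lambda(P(\zeta))+O(s^{\kappa-1})$ as $s\to\infty$. Thus (H)
holds, and Theorem~\ref{thm:main} applies.

Now let $\kappa$ be odd and $S^*\ne\R^N$. The cones are then subspaces, so $S^*$
contains $\im B$ and $P(Z_q)$. Let $\Pi$ and $\Gamma$ be the orthogonal
projections onto $Z_q$ and $(S^*)^\perp$. Put
\[
D=\{(t,x):\|\Gamma x\|\le1,\ \|x_1\|\le3\},\qquad O=\{y:\|\Gamma y\|<1/4\}.
\]
The map $x\mapsto(\Gamma x,x_1)$ has kernel $Z_q$, so $x-\Pi x$ is bounded on $D$.
Hence there is $c$ with $\|P(\Pi x)-P(x)\|\le c(1+\|x\|)^{\kappa-1}$ on $D$. For
this $c$, the perturbation can produce the velocity
$P(\Pi x)+Bu\in S^*\subset O$ at every point of $D$.

Let $r$ be a unit vector orthogonal to $S^*$, let $\eps\equiv1/2$, and suppose
that a controller solves the problem. Take the maximal solution from $x(0)=0$
given by Lemma~\ref{lem:adv}(b). By (P1), $\|x_1\|\le3$ at all times. Therefore
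$\|\Gamma x\|\le1/4$ and $\|x-r\|\ge3/4$ on all of $[0,1]$. This contradicts (P3).
\end{proof}

\section{Discretization of the controller}

Let $h>0$, and suppose that only the measurements $x(kh)+e_k$, $k=0,1,\dots$, are
available. The \emph{sampled controller} executes
\eqref{eq:V}--\eqref{eq:Isup} on these measurements. It ends each hold at the
first sampling instant at which the measured indicator is at least $1/2$. It is a
causal zero-order-hold law, and it is applied to the continuous-time plant.

\begin{thm}\label{thm:sampled}
Let $f$ be independent of $t$ and satisfy (H). Let $\eps$ be constant, let $r$ be
bounded and uniformly continuous, and let $R>0$. There is $h_0>0$ such that, if
$h\le h_0$, $\|x(0)\|\le R$ and $\|e_k\|\le h$ for all $k$, then every maximal
solution under the sampled controller is global, has bounded $x$ and $u$, and
satisfies (P1)--(P3).
\end{thm}

The law remains independent of the plant, but the threshold $h_0$ depends on it.

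\begin{proof}
The enlarged plant $\dot{\tilde x}=f(\tilde x,u,w)+d$, $\|d\|\le3$, satisfies (H).
By Theorem~\ref{thm:main}, there is $M\ge1$ such that all its runs with
$\|\tilde x(0)\|\le R+1$ have $\|(\tilde x,u)\|\le M$ and tolerances at least
$1/M$. The same is true of initial parts of runs, since these can be continued.
Along these runs the speed is bounded, the indicators \eqref{eq:I} are
$M$-Lipschitz in the extended state, and $r$ is uniformly continuous. We can
therefore choose $h_0\le\eps/8$ such that:
\begin{itemize}
\item during a hold of such a run, the indicator changes by less than $1/2$ in
any time $h_0$;
\item $\|f(\tilde x-e,u,w)-f(\tilde x,u,w)\|\le1$ whenever
$\|(\tilde x,u)\|\le M+1$ and $\|e\|\le h_0$.
\end{itemize}

Let $e(t)$ interpolate the errors $e_k$ linearly, so that $\|e\|\le h$ and
$\|\dot e\|\le2$. Put $\tilde x=x+e$. Up to the first time at which
$\|\tilde x\|$ and $\|u\|$ violate $\|(\tilde x,u)\|<M+1$, or the current
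indicator evaluated on $\tilde x$ reaches $1$, the pair $(\tilde x,u)$ is an
initial part of a run of the enlarged plant. The first event is excluded by the
bound $M$. The second is excluded because the indicator was below $1/2$ at the
preceding sampling instant.

So $(\tilde x,u)$ is a run on all of $\R^+$. The estimates \eqref{eq:wait} and
\eqref{eq:during}, and the bounds on the durations of the calls, hold for
$\tilde x$. Since $\|x-\tilde x\|\le\eps/8$, they give (P1)--(P3) for $x$.
\end{proof}

\section{Illustrative examples}

Consider first
\begin{align*}
\dot x_1&=b_1x_2+w_1(1+x_3^2+u^2),\\
\dot x_2&=b_2x_3^3+w_2\E^{x_2}(1+u^2),\\
\dot x_3&=b_3u^3+w_3\E^{\|x\|^2},
\end{align*}
where the constants $b_i\ne0$ and the bound on $w$ are unknown. The input enters
the first equation with a coefficient that may vanish or change sign at any time,
so there is no relative degree. The perturbation in that equation grows
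quadratically in variables that have to be made large in order to reject it.
Nevertheless, \eqref{eq:dom} holds with $z^k=(\pm k,0,\dots,0)$ at each level,
for a suitable choice of sign. The controller that Corollary~\ref{cor:chain} uses
for the triple integrator therefore gives the same guarantees here, without any
change.

Consider next \eqref{eq:poly} with $N=3$, a scalar $x_1$, and
\[
P(x)=\big(x_2^3+x_2x_3^2+\beta x_3^3,\ x_3^3,\ 0\big)^\top,\qquad
B=(0,0,1)^\top .
\]
Here $Z_1=\im B$, and $S_2$ is spanned by $B$ and $(\beta,1,0)^\top$. If
$\beta=0$, then $Z_2=\{x_1=0\}$ and $S^*=\R^3$. If $\beta\ne0$, then $Z_2=Z_1$
and $S^*=S_2$. So Problem~\ref{prob} is solvable for all $c$ and all design data
if and only if $\beta=0$. The two non-triangular terms have the same degree, yet
only one of them is an obstruction.

\section{Conclusions}

Under a pointwise half-space condition, unmatched perturbations can be rejected
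at any prescribed rate without a triangular form, a relative degree or a model.
The rate applies to the first block at all times after a prescribed one, and to
the whole state outside a small set of times. In its robust form, the condition
characterizes the plants that can be steered in order. The order of the states is
sufficient prior information, and it cannot be reduced even to a choice between
two orders.

These are results on feasibility and on information. The controller has memory,
its input is discontinuous, and its amplitudes and switching rates may be very
large. We have given no explicit bounds on them, and we claim neither Lyapunov
stability nor input-to-state stability of the closed loop. Efficient versions for
particular subclasses remain to be developed.

\end{document}
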